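# Excess Balancing Technique for Fenchel-type Duality with Real-Valued Discrete Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We solve the submodular flow problem with real-valued M-convex costs in a number of operations that does not depend on the function values, the arc costs or the capacities. Each function is given by an evaluation oracle and one point of its effective domain, which lies in $[-L,L]^V$. The bound is polynomial in the size of the network, the number of functions and $\log L$, and it allows arbitrary positive multiplicities of the functions. In particular, both optima in the Fenchel-type duality theorem can be found within such a bound. For valuated matroids and gross substitutes valuations, the algorithm is strongly polynomial and evaluates their concave closures. For deterministic algorithms, a dependence on $\log L$ is necessary, and closure evaluation for general set functions needs exponentially many oracle calls.

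## 1 Introduction

The Fenchel-type duality for M-convex functions generalizes the duality theorems for minimum cost flows and weighted matroid intersection. Those two problems can be solved in a number of steps that is independent of the costs. This paper proves the same for the general duality.

Let $V$ be a set of $n\ge2$ elements. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and put $\chi_v=\chi_{\{v\}}$ and $x(X)=\langle\chi_X,x\rangle$. The positive and negative supports of $x$ are $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$. A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\mathrm{dom}\,g$ is *M-convex* if it has the following exchange property:

- For all $x,y\in\mathrm{dom}\,g$ and $u\in\mathrm{supp}^+(x-y)$, some $v\in\mathrm{supp}^-(x-y)$ satisfies
$$g(x)+g(y)\ge g(x-\chi_u+\chi_v)+g(y+\chi_u-\chi_v).$$

The sum $x(V)$ is then constant on $\mathrm{dom}\,g$. A function $h$ is *M-concave* if $-h$ is M-convex. A *valuated matroid* is an M-concave function with domain in $\{0,1\}^V$.

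Throughout the paper, the domains of these functions lie in $[-L,L]^V$ for a known integer $L\ge2$. Each function is given by an evaluation oracle and one point of its domain. An *operation* is an arithmetic operation, a comparison or an oracle call. An algorithm is *strongly polynomial* if its number of operations is polynomial in the dimensions alone and, on rational data, its numbers have polynomial size.

The *convex closure* $\bar g(x)$ is the minimum of $\sum_y\mu_yg(y)$ over all convex combinations $x=\sum_y\mu_yy$ of integer points. For $p\in\mathbf R^V$, put
$$g^\bullet(p)=\max_x\{\langle p,x\rangle-g(x)\},\qquad h^\circ(p)=\min_x\{\langle p,x\rangle-h(x)\}.$$
Murota's duality theorem [18] states that, if the domains of an M-convex $g$ and an M-concave $h$ meet, then
$$\max\{h(x)-g(x)\mid x\in\mathbf Z^V\}=\min\{g^\bullet(p)-h^\circ(p)\mid p\in\mathbf R^V\}.\tag{1.1}$$

For two valuated matroids, both optima can be found in strongly polynomial time [16]. For general domains, the first algorithm was pseudopolynomial [17]. Iwata and Shigeno [12] obtained a polynomial algorithm by conjugate scaling, and Iwata, Moriguchi and Murota [11] gave a faster one by capacity scaling. Both treat integer-valued functions, and their bounds grow with the logarithm of the costs. Moriguchi and Murota [15] applied ordinary capacity scaling to the subclass for which $g(\alpha x)$ remains M-convex.

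Even for a single function, the known method of evaluating $\bar g$ at an arbitrary point is the ellipsoid method, with a bound that depends on the bit size of the data. See Shioura [22] and the recent work of Maggiar and Candogan [14].

The usual ways of removing this dependence do not apply directly. Scaling the variables and rounding the values both destroy M-convexity. The preprocessing of Frank and Tardos [5] needs an explicit list of costs, whereas $g$ has exponentially many values.

We prove the following results.

1. Both optima in (1.1) can be found with a number of operations polynomial in $n$ and $\log L$. The function values are only added, subtracted and compared (Theorem 3.4).
2. A bound of the same kind holds for submodular flows with several M-convex costs. The multiplicities of these costs, the capacities, the arc costs and the submodular function may take arbitrary real values, and none of them enters the bound (Theorem 4.3).
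3. The concave closure of a valuated matroid or of a gross substitutes valuation can be evaluated in strongly polynomial time. Competitive equilibria for finitely many gross substitutes buyer types, with arbitrary masses and supplies, can also be computed in strongly polynomial time (Corollaries 4.4 and 4.5).

The second result extends both the strong polynomiality of minimum cost submodular flow [3, 5, 7], which we use as a subroutine, and that of valuated matroid intersection [16]. Section 5 shows that neither $\log L$ nor the exchange property can be dropped.

The algorithm does not scale the functions. It sorts the vertices by excess, cuts the list at its largest gap, and raises the potential on one side until a prescribed amount has crossed the cut. Progress is measured by the Euclidean norm of the excess, so the size of the potential change is irrelevant. The largest-gap rule and this measure come from the matrix scaling algorithm of Linial, Samorodnitsky and Wigderson [13]; related steps appear in [1, 2]. To skip irrelevant scales, we identify an integer point that is a minimizer for every optimal potential. This follows the variable fixing of Tardos [24] and the abundant arcs of Orlin [19].

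## 2 The Weighted Discrete Convex Submodular Flow Problem

Let $G=(V,A)$ be a directed graph with $m$ arcs. An arc $a$ has tail $\partial^+a$, head $\partial^-a$, cost $\gamma(a)\in\mathbf R$, and capacities $\underline c(a)\in\mathbf R\cup\{-\infty\}$ and $\overline c(a)\in\mathbf R\cup\{+\infty\}$. For $\varphi\in\mathbf R^A$, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$.

Let $\rho:2^V\to\mathbf R$ be a submodular function with $\rho(\emptyset)=0$, given by an evaluation oracle. Its base polyhedron is
$$B(\rho)=\{w\in\mathbf R^V\mid w(V)=\rho(V),\ w(X)\le\rho(X)\ \ (X\subseteq V)\}.$$
Given M-convex functions $g_1,\dots,g_k$ and real multiplicities $\lambda_1\ge\dots\ge\lambda_k>0$, we consider the problem

$$\begin{array}{lll}\text{(WDSF)}&\text{Minimize}&\displaystyle\sum_{a\in A}\gamma(a)\varphi(a)+\sum_{i=1}^k\lambda_i\bar g_i(x_i)\\[2mm]&\text{subject to}&\underline c\le\varphi\le\overline c,\qquad\displaystyle\partial\varphi-\sum_{i=1}^k\lambda_ix_i\in B(\rho).\end{array}$$

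The case $k=0$ is the minimum cost submodular flow problem. The problem of [12, 17] is the case $k=1$, $\lambda_1=1$, $\rho=0$, with integer capacities and flows.

Translating $g_i$ by its given point adds a modular function to $\rho$ and at most doubles $L$. We therefore assume $\mathbf0\in\mathrm{dom}\,g_i$. We also assume $\rho(V)=0$, which is then necessary for feasibility.

We use the following known facts, in which $g$ is M-convex.

- **(F1)** A point $y\in\mathrm{dom}\,g$ minimizes $g$ if and only if $g(y)\le g(y+\chi_u-\chi_v)$ for all $u,v$. Each of $\mathrm{dom}\,g$ and $\arg\min g$ is the set of integer points of an integral base polyhedron [18].
- **(F2)** M-convexity is preserved by adding a finite separable convex function. It is also preserved by *aggregation*, which replaces the coordinates in a set $U$ by their sum and minimizes over the remaining freedom [18].
- **(F3)** A minimizer of $g$ can be found with a number of operations polynomial in $n$ and $\log L$, using the function values only in comparisons [21].
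- **(F4)** For $k=0$, an optimal flow and an optimal potential (defined below) can be found in strongly polynomial time, if they exist. The same holds for a feasible flow, which can be chosen integral if $\underline c$, $\overline c$ and $\rho$ are integral [3, 4, 5, 7]. These algorithms use *exchange capacities* $\max\{\varepsilon\mid w+\varepsilon(\chi_u-\chi_v)\in B(\rho)\}$, each computable in strongly polynomial time [10, 20].

If $\psi_1,\psi_2$ are separable convex, we can also minimize $(\psi_1,g,\psi_2)$ lexicographically over $\mathrm{dom}\,g$. Indeed, for small $\varepsilon>0$ this order is that of the M-convex function $\psi_1/\varepsilon+g+\varepsilon\psi_2$, and (F3) needs only comparisons. In particular, we can evaluate the rank functions of the two base polyhedra in (F1).

A *parcel* of type $i$ is a pair $(\mu,y)$ of a weight $\mu>0$ and a point $y\in\mathrm{dom}\,g_i$. A *trial solution* consists of a flow $\varphi$ within the capacities, a base $w\in B(\rho)$, and, for each $i$, a finite list $\mathcal P_i$ of parcels of type $i$ with total weight $\lambda_i$. Its *cost* and its *excess* are
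$$C=\sum_a\gamma(a)\varphi(a)+\sum_i\sum_{(\mu,y)\in\mathcal P_i}\mu\,g_i(y),\qquad z=w-\partial\varphi+\sum_i\sum_{(\mu,y)\in\mathcal P_i}\mu\,y.$$
Note that $z(V)=0$. Problem (WDSF) is the linear program of minimizing $C$ subject to $z=\mathbf0$.

For a potential $p\in\mathbf R^V$, put $\gamma_p(a)=\gamma(a)+p(\partial^+a)-p(\partial^-a)$ and $g_i[p](x)=g_i(x)-\langle p,x\rangle$. The dual function is
$$\Psi(p)=\sum_a\inf\{\gamma_p(a)\xi\mid\underline c(a)\le\xi\le\overline c(a)\}-\max_{w\in B(\rho)}\langle p,w\rangle+\sum_i\lambda_i\min g_i[p].$$
Its maximizers are the *optimal potentials*. Comparing $C-\langle p,z\rangle$ with $\Psi(p)$ term by term, and using linear programming duality, gives the following criterion.

**Theorem 2.1** *Every trial solution and every $p$ satisfy $C-\langle p,z\rangle\ge\Psi(p)$. Equality holds if and only if the following conditions hold.*

(i) *$\varphi(a)=\overline c(a)$ if $\gamma_p(a)<0$, and $\varphi(a)=\underline c(a)$ if $\gamma_p(a)>0$.*

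(ii) *$w$ maximizes $\langle p,\cdot\rangle$ over $B(\rho)$.*

(iii) *$y$ minimizes $g_i[p]$ for every $(\mu,y)\in\mathcal P_i$.*

*Problem* (WDSF) *has an optimal solution if and only if $\Psi$ attains a finite maximum, and the two values are then equal.*

A *state* is a trial solution together with a potential satisfying (i)–(iii). A state with zero excess is optimal. More generally, every state has minimum cost among the trial solutions with the same excess.

## 3 A Balancing Algorithm

This section gives a procedure that reduces the excess of a state by a factor depending only on $n$.

Let $\emptyset\ne S\subsetneq V$. Call $d\in\mathbf R^V$ *$S$-directed* if $d\ge0$ on $S$, $d\le0$ on $V\setminus S$, and $d(V)=0$. We first describe how a minimizer responds when the potential rises on $S$. The two-level minimization in part (c) follows an idea of Shioura [23].

**Lemma 3.1** *Let $y$ minimize an M-convex function $g$, and put $\kappa=\max\{x(S)-y(S)\mid x\in\mathrm{dom}\,g\}$. For $t=0,\dots,\kappa$, let $y^t$ minimize $(g(x),\|x-y\|_1)$ lexicographically subject to $x(S)\ge y(S)+t$. Put $\theta_t=g(y^t)-g(y^{t-1})$ for $1\le t\le\kappa$, and put $\theta_0=0$, $\theta_{\kappa+1}=+\infty$.*

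(a) *$y^0=y$, the vector $y^t-y$ is $S$-directed, and $y^t(S)=y(S)+t$.*

(b) *$\theta_0\le\theta_1\le\dots\le\theta_\kappa$, and $y^t$ minimizes $g(x)-\theta x(S)$ whenever $\theta_t\le\theta\le\theta_{t+1}$.*

(c) *The number $\kappa$, and $y^t$ for any given $t$, can be computed with a number of operations polynomial in $n$ and $\log L$.*

*Proof.* (a) Clearly $y^0=y$. Let $t\ge1$ and $x=y^t$. Since $y$ is a minimizer, the exchange property gives for each $u\in\mathrm{supp}^+(x-y)$ some $v\in\mathrm{supp}^-(x-y)$ with
$$g(x-\chi_u+\chi_v)\le g(x).$$
With $x$ and $y$ interchanged, it also gives such a $u$ for each $v\in\mathrm{supp}^-(x-y)$. In either case $x-\chi_u+\chi_v$ is closer to $y$ than $x$ is, so it must violate the constraint defining $y^t$. This forces $u\in S$, $v\notin S$ and $x(S)=y(S)+t$.

(b) Put $\Gamma(t)=\min\{g(x)\mid x(S)=y(S)+t\}$ for $t\in\mathbf Z$. Aggregating $S$ and $V\setminus S$ shows that $\Gamma$ is convex, and $t=0$ minimizes it. By (a), $\Gamma(t)=g(y^t)$ for $0\le t\le\kappa$. Both assertions follow.

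(c) One minimization gives $\kappa$. For small $\varepsilon>0$, let $H$ be obtained from $g+\varepsilon\|\cdot-y\|_1$ by aggregating $V\setminus S$. This function is M-convex.

To evaluate $H$ at a point with $S$-part $\xi$ and coordinate sum $y(V)$, minimize $(\|x|_S-\xi\|_1,\,g(x),\,\|x-y\|_1)$ lexicographically, starting from $y$. The value of $H$ is infinite if the first entry is positive. Otherwise it is represented by the last two entries.

The penalty $\max\{0,\,y(S)+t-x(S)\}$ is a convex function of the aggregated coordinate $x(V\setminus S)$. A second application of (F3), starting from the image of $y$, therefore minimizes the pair (penalty, $H$) lexicographically. The point $x$ that attains the resulting value of $H$ serves as $y^t$. □

Fix a state and a set $S$. Its *elements* are the arcs, the base $w$ and the parcels. We give each element a *schedule*, which is a finite sequence of moves. Each move has a *length*, and a nonnegative *threshold*. The thresholds in a schedule are nondecreasing. A move may be performed in part.

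- **Arcs.** An arc leaving $S$ with $\gamma_p(a)\le0$ has one move, with threshold $-\gamma_p(a)$, which lowers $\varphi(a)$ to $\underline c(a)$. An arc entering $S$ with $\gamma_p(a)\ge0$ has one move, with threshold $\gamma_p(a)$, which raises $\varphi(a)$ to $\overline c(a)$. The length is the amount of the change and may be infinite. Other arcs have no moves.
- **The base.** The thresholds are the nonnegative numbers $p(v)-p(u)$ with $u\in S$ and $v\notin S$. At threshold $\theta$, take each $u\in S$ in turn. For each $v\notin S$ with $p(v)-p(u)=\theta$, move $w$ in the direction $\chi_u-\chi_v$. The length is the exchange capacity at that moment.
- **Parcels.** For $(\mu,y)\in\mathcal P_i$, apply Lemma 3.1 to $g_i[p]$. There are $\kappa$ moves of length $\mu$, with thresholds $\theta_1,\dots,\theta_\kappa$. Performing a total length $t\mu+\nu$, where $0\le\nu<\mu$, replaces the parcel by $(\mu-\nu,y^t)$ and $(\nu,y^{t+1})$. The second parcel is omitted if $\nu=0$.

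**Lemma 3.2** *Suppose that an element performs an initial part of its schedule, of finite total length $\ell$.*

(a) *Its contribution to $z$ changes by an $S$-directed vector $d$ with $d(S)=\ell$.*

(b) *Let $\theta\ge0$. If all moves with threshold below $\theta$ are complete and none with threshold above $\theta$ has begun, the element satisfies its condition in Theorem 2.1 for $p+\theta\chi_S$.*

(c) *If the whole schedule has been performed, the contribution of the element to $z(S)$ is the largest that its constraints allow.*

*Proof.* For arcs this is immediate, and for parcels it follows from Lemma 3.1. Part (a) is also clear for the base.

Call $(u,v)$ *exchangeable* at $w$ if its exchange capacity is positive. A base maximizes $\langle q,\cdot\rangle$ if and only if $q(u)\le q(v)$ for all its exchangeable pairs [6]. Hence the initial $w$ remains optimal up to the first threshold.

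Suppose that $w$ is optimal for $q=p+\theta\chi_S$ when a threshold $\theta$ is reached. The moves at this threshold stay in the $q$-optimal face. That face is a base polyhedron, and its exchangeable pairs are those of $B(\rho)$ with $q(u)=q(v)$. In the rest of this paragraph, tight sets refer to the face. While $u$ is processed, every tight set containing $u$ stays tight. Afterwards, each $v\notin S$ is excluded by some tight set containing $u$. The intersection of these sets is a tight subset of $S$ containing $u$. It stays tight during the remaining moves at $\theta$, because they decrease no coordinate in $S$.

Thus, after the moves at $\theta$, every exchangeable pair of $B(\rho)$ with $u\in S$ and $v\notin S$ has $q(u)<q(v)$. So $w$ remains optimal up to the next threshold, which proves (b). At the end of the schedule no such pair is left, and $w$ maximizes $w(S)$. □

**Procedure** BALANCE (for a state with $z\ne\mathbf0$)

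**Step 1:** Sort the vertices by excess. Let $\delta$ be the largest difference between consecutive values, and let $S$ be the set of vertices below this gap. Choose $\alpha$ with $\delta/3\le\alpha\le\delta/2$.

**Step 2:** Merge all schedules in order of threshold, breaking ties by element and then by position. Perform the shortest initial part of total length $\alpha$.

**Step 3:** Let $\theta$ be the threshold of the last move used. Put $p\leftarrow p+\theta\chi_S$.

**Lemma 3.3** *If* (WDSF) *is feasible,* BALANCE *produces a state with at most one additional parcel. Its excess $z'$ satisfies*
$$\|z'\|_2^2\le\Bigl(1-\frac1{3n^3}\Bigr)\|z\|_2^2,\qquad\alpha\le2n^{3/2}\bigl(\|z\|_2-\|z'\|_2\bigr).\tag{3.1}$$
*The number of operations is polynomial in $n$, $m$, $\log L$ and the number of parcels.*

*Proof.* Since $z(V)=0$, we have
$$-n\,z(S)=\sum_{u\in S}\sum_{v\notin S}\bigl(z(v)-z(u)\bigr)\ge(n-1)\delta.$$
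Hence $z(S)\le-\delta/2\le-\alpha$. If the merged schedule had length less than $\alpha$, Lemma 3.2(a) and (c) would give $z(S)<0$ for every trial solution, contrary to feasibility. So Step 2 is well defined. The result is a state by Lemma 3.2(b). Only the last move can be partial, so at most one parcel splits.

The vector $d=z'-z$ is $S$-directed with $d(S)=\alpha$. Thus $\langle z,d\rangle\le-\delta\alpha$ and $\|d\|_2^2\le2\alpha^2$, which gives
$$\|z\|_2^2-\|z'\|_2^2\ge2\delta\alpha-2\alpha^2\ge\delta\alpha.$$
We also have $\delta\ge\|z\|_\infty/n\ge\|z\|_2/n^{3/2}$. The first inequality of (3.1) now follows from $\alpha\ge\delta/3$. The second follows on dividing by $\|z\|_2+\|z'\|_2\le2\|z\|_2$.

The schedules of the arcs and the base are computed explicitly, using at most $n^2$ exchange capacities. The schedule of a parcel has at most $2nL$ moves of equal length. We do not list them, but obtain the threshold at any requested position from Lemma 3.1(c). For a given move, one binary search in each schedule yields the total length that precedes it in the merged order. An outer binary search in each schedule then finds its last move preceded by a total length less than $\alpha$. This determines Steps 2 and 3. □

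The procedure already solves (1.1). Take $g_1=g$, $g_2(x)=-h(-x)$ and $\lambda_1=\lambda_2=1$, with no arcs and $\rho=0$. After the translation of Section 2, $B(\rho)$ is a single integer point. Start with $p=\mathbf0$ and a minimizer of each function.

While $\delta\ge2$, apply BALANCE with $\alpha=\lfloor\delta/2\rfloor$. All parcel moves have length one, so no parcel splits and $z$ stays integral. By (3.1), we reach $\delta\le1$ after $O(n^3\log(nL))$ calls, and then $\|z\|_1\le n^2$.

Finish with the successive shortest path algorithm [15; 18, Section 10.4]. Each of its augmentations preserves (iii) and reduces $\|z\|_1$ by two, at the cost of $O(n^2)$ evaluations and one shortest path computation. In the original coordinates, we end with a point $x$ that attains both $g^\bullet(p)$ and $h^\circ(p)$. So $x$ and $p$ are optimal in (1.1). Products with integers can be formed by repeated doubling. We have proved the following theorem.

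**Theorem 3.4** *Let $g$ be M-convex and $h$ be M-concave, with real values and intersecting domains in $[-L,L]^V$. Both optima in* (1.1) *can be found with a number of operations polynomial in $n$ and $\log L$. The function values are subjected only to additions, subtractions and comparisons.*

## 4 Fixing Heavy Parcels

With real capacities and multiplicities, BALANCE need not reach zero excess, and the initial excess may be arbitrarily large compared with $\lambda_k$. This section removes both difficulties by replacing the functions with linear networks, one at a time.

We assume that (WDSF) has an optimal solution, and explain below how to test this. From now on, BALANCE uses $\alpha=\delta/2$. A parcel $(\mu,y)$ of a state is *heavy* if $\mu>2n^2\|z\|_\infty$.

**Lemma 4.1** *If a state has a heavy parcel $(\mu,y)$ of type $i$, then $y$ minimizes $g_i[p^*]$ for every optimal potential $p^*$.*

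*Proof.* For the purpose of the proof, apply BALANCE indefinitely, keeping the state fixed if its excess becomes zero. Let $C_s$ and $z_s$ be the cost and the excess after $s$ calls. By (3.1), $z_s\to\mathbf0$, and the sum of all amounts $\alpha$ is at most
$$2n^{3/2}\|z\|_2\le2n^2\|z\|_\infty.$$
A parcel that performs a length $\nu$ smaller than its weight leaves all but $\nu$ of that weight at its old point. Hence every state in the sequence has a parcel of type $i$ at $y$ with weight at least $\mu_0=\mu-2n^2\|z\|_\infty>0$.

The number $C_s$ is the optimal value of the linear program with prescribed excess $z_s$. This value is a polyhedral convex function of the excess, so it is continuous on its domain. Therefore $C_s\to\Psi(p^*)$.

The difference $C_s-\langle p^*,z_s\rangle-\Psi(p^*)$ is a sum of nonnegative terms, one for each element. Keeping only the term of the parcel at $y$ gives
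$$\mu_0\bigl(g_i[p^*](y)-\min g_i[p^*]\bigr)\le C_s-\langle p^*,z_s\rangle-\Psi(p^*).$$
The right-hand side tends to zero. □

To *linearize $g_i$ at $y\in\mathrm{dom}\,g_i$*, delete $g_i$ and replace $\rho(X)$ by $\rho(X)+\lambda_iy(X)$. Then, for all $u\ne v$ with $y+\chi_u-\chi_v\in\mathrm{dom}\,g_i$, add an arc from $v$ to $u$ with capacities $0$ and $+\infty$ and with cost
$$g_i(y+\chi_u-\chi_v)-g_i(y).$$
The result is again an instance of (WDSF).

**Lemma 4.2** *If $y$ minimizes $g_i[p^*]$ for every optimal potential $p^*$, then the linearized instance has an optimal solution and has the same optimal potentials.*

*Proof.* The reduced cost of the new arc from $v$ to $u$ is $g_i[p](y+\chi_u-\chi_v)-g_i[p](y)$. By (F1), these costs are all nonnegative exactly when $y$ minimizes $g_i[p]$. For such $p$, the new dual function equals $\Psi(p)-\lambda_ig_i(y)$. For all other $p$, it equals $-\infty$. Its maximizers are therefore unchanged, and Theorem 2.1 applies. □

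**Algorithm** BALANCE AND FIX

**Step 0:** Choose a vertex $r$. Let the current instance be the given one.

**Step 1:** For $j=1,\dots,k$, do (1-1)–(1-4).

- **(1-1)** Form an auxiliary instance from the current one by omitting $g_j,\dots,g_k$ and adding, for each $v\ne r$, an arc from $r$ to $v$ with cost zero and capacities $\pm kL\lambda_j$. Find an optimal flow, its boundary $w$, and an optimal potential $p$ by (F4).
- **(1-2)** Discard the auxiliary arcs. For each $i\ge j$, create one parcel of weight $\lambda_i$ at a minimizer of $g_i[p]$.
- **(1-3)** Apply BALANCE until some parcel $(\mu,y)$ of type $j$ is heavy.
- **(1-4)** Linearize $g_j$ at $y$ in the current instance.

**Step 2:** No M-convex function remains. Find an optimal potential $p^*$ by (F4).

**Step 3:** Find a feasible solution of the original instance that satisfies (i)–(iii) for $p^*$.

We first check correctness. Suppose inductively that the current instance has an optimal solution and has the original optimal potentials.

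In any of its feasible solutions, the vector $\sum_{i\ge j}\lambda_ix_i$ has sum zero and entries of absolute value at most $kL\lambda_j$. Sending its $v$-th entry along the auxiliary arc from $r$ to $v$ shows that the auxiliary instance is feasible. That instance is also bounded, because its dual function is finite wherever the current one is. So (1-1) succeeds.

Step (1-2) yields a state of the current instance. Its excess is the boundary of the discarded flow plus the contribution of the parcels. Hence $\|z\|_\infty\le nkL\lambda_j$. After $T$ calls of BALANCE, Lemma 3.3 gives
$$\|z\|_\infty\le n^{3/2}kL\lambda_j\exp\bigl(-T/(6n^3)\bigr).$$
At that time there are at most $T+1$ parcels of type $j$, so one of them has weight at least $\lambda_j/(T+1)$. It is heavy as soon as
$$\exp\bigl(T/(6n^3)\bigr)>2n^{7/2}kL(T+1).$$
The multiplicity $\lambda_j$ has cancelled, and (1-3) ends after $O(n^3\log(nkL))$ calls. Lemmas 4.1 and 4.2 complete the induction. In particular, $p^*$ is optimal for the original instance.

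In Step 3, condition (i) fixes some arcs. Condition (ii) restricts $w$ to a face of $B(\rho)$, whose rank function the greedy algorithm evaluates. Condition (iii) says that $x_i$ lies in the base polyhedron $\mathrm{conv}(\arg\min g_i[p^*])$.

Add a copy $V_i$ of $V$ for each $i$, and join each copy of $v$ to $v$ by an unrestricted arc carrying $\lambda_ix_i(v)$. The requirements now say that the boundary of the flow lies in a product of base polyhedra. This is one feasibility problem of the kind in (F4), and it has a solution by Theorem 2.1. If all $\lambda_i=1$ and the capacities and $\rho$ are integral, its data are integral. We then obtain integral $\varphi$ and $x_i$, with $x_i\in\arg\min g_i[p^*]$ by (F1).

The same construction, with the original capacities, $B(\rho)$ and $\mathrm{dom}\,g_i$, tests the feasibility of (WDSF). A feasible instance is unbounded exactly when the directions of infinite capacity contain a negative cycle.

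We now count operations. There are $O(k)$ applications of (F4), each of polynomial size. There are $O(kn^3\log(nkL))$ calls of BALANCE, each with at most $m+kn^2$ arcs and $k+O(n^3\log(nkL))$ parcels.

On rational data the numbers also stay small. Only the integer point $y$ passes from one round of Step 1 to the next, so every round starts with numbers of polynomial size. A call of BALANCE returns linear combinations of earlier numbers and oracle values, with dyadic coefficients of polynomial bit length. Under composition, these bit lengths grow additively. This proves the main theorem.

**Theorem 4.3** *With a number of operations polynomial in $n$, $m$, $k$ and $\log L$, one can decide whether* (WDSF) *has an optimal solution and, if so, find one together with an optimal potential. On rational data, all numbers have polynomial size. If all $\lambda_i=1$ and the capacities and $\rho$ are integral, the solution found is integral and optimal for the discrete problem.*

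Thus the algorithm is strongly polynomial whenever $\log L$ is polynomially bounded in $n$. This covers valuated matroids. It also covers gross substitutes valuations $\omega:2^E\to\mathbf R$, because
$$g(\chi_X,-|X|)=-\omega(X)\qquad(X\subseteq E)$$
defines an M-convex function on $V=E\cup\{o\}$ [8].

In both cases we can recover the parcels as well. A point of a base polyhedron can be written as a convex combination of at most $n$ vertices in strongly polynomial time, for example by [20]. We apply this to $x_i\in\mathrm{conv}(\arg\min g_i[p^*])$.

Taking $k=1$, $\lambda_1=1$, no arcs and $B(\rho)=\{-x\}$ gives the first application.

**Corollary 4.4** *Let a valuated matroid or a gross substitutes valuation be given, and let $x$ lie in the convex hull of its domain. The value of its concave closure at $x$, a supergradient, and an optimal convex combination can be computed in strongly polynomial time.*

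For the second application, let $b\in\mathbf R_+^E$ be a supply vector. Let $B(\rho)$ be the single point $(-b,b(E))$, and add an arc from $o$ to each $e\in E$ with cost zero and capacities $0$ and $+\infty$. This arc carries the unsold amount of $e$. Put $\pi(e)=p^*(o)-p^*(e)$. Condition (i) says that these prices are nonnegative and vanish on goods with unsold supply. Condition (iii) says that every assigned bundle maximizes $\omega_i(X)-\pi(X)$.

**Corollary 4.5** *Consider $k$ types of buyers with quasilinear utilities, gross substitutes valuations $\omega_i$ and arbitrary masses $\lambda_i>0$, and arbitrary supplies $b\ge\mathbf0$. Competitive prices and a corresponding division of each mass among bundles can be computed in strongly polynomial time from evaluation oracles.*

## 5 Lower Bounds

The dependence on $L$ cannot be removed. This is in the spirit of the bounds of Hochbaum [9], and we include a short proof for our oracle model.

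**Proposition 5.1** *Even for $n=2$, every deterministic algorithm for minimizing an M-convex function needs more than $\log_2(L/3)$ evaluations in the worst case.*

*Proof.* Let $g(t,-t)=\psi(t)$ for $0\le t\le L$. An adversary fixes $\psi(0)=\psi(L)=1$ and maintains an open interval $I$, initially $(0,L)$. The $j$-th query that falls in $I$ receives the value $(2L)^{-j}$, and $I$ is replaced by the longer of its two parts. Other queries are answered by linear interpolation between fixed values.

While $I$ has length at least three, it contains two integers, and either may be given the value zero. The resulting interpolation is convex, since on each side consecutive fixed values fall by a factor of at least $2L$ over a distance of at most $L$. So the minimizer is not yet determined. □

For an arbitrary function $f$ on $\{0,1\}^V$, the ellipsoid method evaluates $\bar f$ in weakly polynomial time from oracles for $f$ and for a minimizer of $f-\langle p,\cdot\rangle$. One might hope that Corollary 4.4 is an instance of a general strongly polynomial version of this fact. There is no such deterministic version.

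**Proposition 5.2** *Every deterministic algorithm that computes $\bar f(\chi_V/2)$ for all $f:\{0,1\}^V\to\mathbf Q$ from these two oracles makes at least $2^{n-1}$ calls in the worst case.*

*Proof.* The adversary maintains a set $R$ of points with fixed values $f(y)$, and a nonempty open set $\mathcal U$ of affine functions. For $\ell\in\mathcal U$, let $f_\ell$ equal $f$ on $R$ and $\ell$ elsewhere. The invariant is that, for every $\ell\in\mathcal U$, we have $f>\ell$ on $R$ and all past answers are correct for $f_\ell$. Every point evaluated or returned so far lies in $R$.

Given a query, choose a rational $\ell\in\mathcal U$. For a minimization query $p$, choose $\ell$ so that $f_\ell-\langle p,\cdot\rangle$ has a unique minimizer $y$. For an evaluation query, let $y$ be the queried point. If $y\notin R$, add it to $R$ with a rational value slightly above $\ell(y)$, so that in the first case it remains the unique minimizer. Answer the query, and shrink $\mathcal U$ to a small neighborhood of $\ell$. The invariant is preserved, because raising the value at a new point invalidates no past answer.

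After fewer than $2^{n-1}$ calls, some antipodal pair of points lies outside $R$. Since $f_\ell\ge\ell$ with equality on that pair, we have $\bar f_\ell(\chi_V/2)=\ell(\chi_V/2)$. This value is not constant on the rational members of $\mathcal U$. □

## 6 Conclusion

The Fenchel-type duality and the discrete convex submodular flow problem can be solved in a number of operations whose only numerical parameter is $\log L$, and some dependence on this parameter is necessary. The degree of our polynomial is large, mainly because of the two-level minimization in Lemma 3.1. For small integer values the earlier algorithms may well be faster. It would be interesting to know whether a bound independent of the values can be made linear in $\log L$.
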